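# On the Number of Symbols Needed for Infinite Excess Entropy of Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a stationary Markov process and ask how large the mutual information between the past and the future can be when the state is observed through a function with $D$ values. Let $\lambda$ be the exponential decay rate of the maximal correlations of the hidden process. We show that this information, called excess entropy, is finite whenever the entropy rate of the observations is below $2\log(1/\lambda)$. Consequently, it is finite if $D\lambda^2\le 1$. Three examples follow. The first two, with finitely and uncountably many hidden states, show that the threshold $D\lambda^2=1$ is exact. The third has countably many states, with any of the heavy-tailed distributions for which Dębowski bounded the block mutual information. Given $D$, it can be tuned so that every observable with $D$ symbols has finite excess entropy, whereas one observable with $D+1$ symbols attains the order of Dębowski's bound.

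## 1 Introduction

Excess entropy is the limit of the mutual information $E(n)$ between two adjacent blocks of length $n$ in a stationary process. Processes for which it is infinite have attracted attention since Hilberg [13] suggested that $E(n)$ obeys a power law for natural language. They also occur in the study of complex systems [7].

Several constructions of such processes are known. Bradley [3] gave a mixing example over a finite alphabet, and Dębowski [8] gave mixing examples with a power law. Travers and Crutchfield [16] showed that a function of a stationary ergodic Markov chain with countably many states can have infinite excess entropy.

The work closest to ours is Dębowski's paper [9]. For a family of hidden state distributions with tail index $\alpha\in(1,2]$, he proved that $E(n)=O(n^{2-\alpha})$ if $\alpha<2$ and $E(n)=O(\log n)$ if $\alpha=2$. The number of observable symbols affects only the constant in this bound. His binary example falls far short of the bound, whereas the two examples that attain it use three and four symbols. He suggests that the difference lies in how concisely the hidden information is coded.

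This raises a question about a fixed hidden process. If some finite-valued function of its state obeys a power law, can a well-chosen binary function do the same? We show that it may not even achieve infinite excess entropy. For every distribution considered in [9] with $\alpha<2$, and every sequence $0<\beta_2\le\beta_3\le\dots\le 2-\alpha$, there is a single irreducible chain whose best $D$-ary observable has $E(n)=\Theta(n^{\beta_D})$ for each $D$. Moreover, at any prescribed alphabet size, one extra symbol can change the best growth from bounded to $\Theta(n^{2-\alpha})$. Thus the bound of [9] cannot be improved even for chains that have finite excess entropy under all observables with fewer symbols.

The cause is a threshold that holds on general state spaces. If the maximal correlations of the hidden process decay at exponential rate $\lambda\le D^{-1/2}$, then every $D$-ary observable has finite excess entropy. No larger constant can replace $D^{-1/2}$.

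Some of the ideas have precedents. Hastings [12] used expanders to combine short correlation length with large entanglement entropy, and Brandão and Horodecki [4] derived an area law from exponential decay of correlations in quantum chains. Sharan, Kakade, Liang, and Valiant [15] showed that learnability of hidden Markov models with random emissions depends on how the degree of the transition graph compares with the alphabet size. Our upper bounds hold for every choice of emissions. The quantity $2\log(1/\lambda)$ also appears in Avez's lower bound for the entropy of random walks on groups [1], and $D\lambda^2=1$ has the form of the Kesten–Stigum threshold [14]. Neither result is used below. Our examples rely on the theorem of Bordenave and Collins [2] on random permutations.

Section 2 states the results and Section 3 contains the proofs.

## 2 Results

Let $(Y_i)_{i\in\mathbb Z}$ be a stationary Markov process on a standard Borel space $\mathbb Y$. For $D\ge2$, a *$D$-ary observable* is a process $X_i=f(Y_i)$, where $f$ is a measurable map into $\mathbb X=\{0,\dots,D-1\}$. Logarithms are binary, $X_k^l=(X_i)_{k\le i\le l}$, and
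$$E(n)=I(X_{-n+1}^0;X_1^n),\qquad E=\lim_{n\to\infty}E(n),\qquad h=\lim_{n\to\infty}H(X_1^n)/n.$$
The symbols $O$ and $\Theta$ refer to large values of the argument.

Let $\rho(m)$ be the maximal correlation of $Y_0$ and $Y_m$. Equivalently, it is the $L^2$ norm of the $m$-step transition operator on functions of mean zero. This sequence is submultiplicative, so we may define the *mixing rate*
$$\lambda=\lim_{m\to\infty}\rho(m)^{1/m}.$$
It depends on the hidden process only.

**Theorem 1.** *For every stationary Markov process and every $D$-ary observable of it, the following hold.*

*(i) If $D^{m/2}\rho(m)\le 1/2$ for some $m$, then $E\le m\log D+2$.*

*(ii) If $2^h\lambda^2<1$, then $E<\infty$.*

*(iii) If $D\lambda^2\le1$, then $E<\infty$.*

To see how far this theorem can be pushed, we use random walks driven by permutations. Let $w=(w_j)_{j\in\mathbb X}$ be a positive, nonuniform probability vector, and put
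$$h_w=-\sum_j w_j\log w_j<\log D,\qquad \lambda_w=\Big(\sum_j w_j^2\Big)^{1/2}.$$
Note that $\lambda_w\to D^{-1/2}$ as $w$ approaches the uniform vector.

**Example 1 (Permutation Machine).** Let $V$ be a set of $N$ points, let $(s_j)_{j\in\mathbb X}$ be permutations of $V$, and let $b:V\to\mathbb X$. At each time $i$, draw a symbol $J_i$ from $w$ independently of the past. Set
$$Z_i=s_{J_i}(Z_{i-1}),\qquad Y_i=(Z_{i-1},J_i),\qquad X_i=J_i+b(Z_{i-1})\pmod D,\tag{1}$$
where $Z_i$ has the uniform distribution, which is stationary.

**Proposition 1.** *Let $\lambda_w<\lambda_0<1$. There are constants $K$ and $c$ such that, for all large $N$, the maps $s_j$ and $b$ in Example 1 can be chosen to satisfy*
$$\rho(m)\le K\lambda_0^m\ \text{ for all } m,\qquad E(\lceil c\log N\rceil)\ge\log N-K\log\log N.$$

Thus the assumption $\rho(m)\le K\lambda_0^m$ bounds $E$ by a constant when $D\lambda_0^2<1$, by Theorem 1(i). When $D\lambda_0^2>1$ and $K$ is large enough, it allows $E$ to be asymptotic to the logarithm of the number of hidden states, which is the largest possible value.

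Infinite excess entropy is obtained by running infinitely many machines on the same input.

**Example 2 (Infinite Product of Machines).** For $k\ge1$, take finite sets $V_k$, each with permutations indexed by $\mathbb X$ and a map $b_k:V_k\to\mathbb X$. Let $V=\prod_kV_k$ carry the product $\mu$ of the uniform measures, and let $s_j$ act coordinatewise. Assume that $\sum_k\mu(b_k\ne0)<\infty$. Then the sum $b(z)=\sum_kb_k(z_k)\pmod D$ has finitely many nonzero terms almost surely. Define the processes by (1).

**Proposition 2.** *Let $\lambda_w<\lambda_0<1$. The parameters of Example 2 can be chosen so that $\lambda\le\lambda_0$, $h=h_w$, and*
$$\limsup_{n\to\infty}E(n)/n^\beta=\infty\quad\text{for every }\beta<1.$$

Hence, on general state spaces, the condition $\lambda\le\lambda_0$ forces all $D$-ary observables to have finite excess entropy *if and only if* $D\lambda_0^2\le1$.

The last example belongs to the countable setting of [9]. Let $\mathbb Y=\{\sigma_{nk}:n\ge2,\ 1\le k\le r(n)\}$ and
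$$\pi(\sigma_{nk})=\frac{C}{r(n)\,n\log^\alpha n},\tag{2}$$
where $\alpha\in(1,2]$, $1\le r(n)=O(n^p)$ for some $p$, and $C$ is the normalizing constant. Write
$$\psi_a(n)=\begin{cases}n^{2-a},&1<a<2,\\ \log n,&a=2,\\ 1,&a>2.\end{cases}$$
Theorem 1 of [9] states that $E(n)=O(\psi_\alpha(n))$ for every finite-valued observable of a stationary Markov chain with marginal (2).

**Example 3 (Heavy Tailed Network of Machines).** Choose disjoint finite sets $B\subset\mathbb Y$, called *clusters*. Equip each with a doubly stochastic matrix $Q_B$ and a number $0<\tau_B<\min_{y\in B}\pi(y)$. Put $\gamma(y)=\pi(y)-\tau_B$ for $y\in B$, and $\gamma(y)=\pi(y)$ outside the clusters. The transition matrix is $T=\tilde Q+\Gamma$, where
$$\tilde Q(y,y')=\begin{cases}\dfrac{\tau_B}{\pi(y)}\,Q_B(y,y'),&y,y'\text{ in the same cluster }B,\\[2mm] 0,&\text{otherwise},\end{cases}\qquad \Gamma(y,y')=\frac{\gamma(y)}{\pi(y)}\cdot\frac{\gamma(y')}{\sum_z\gamma(z)}.$$
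So the chain either makes a step inside its cluster or restarts. We have $\pi\tilde Q=\pi-\gamma$ and $\pi\Gamma=\gamma$, hence $\pi$ is stationary. All entries of $T$ are positive, so the chain is irreducible and aperiodic.

**Proposition 3.** *Take any distribution (2) and any real numbers $\alpha_2\ge\alpha_3\ge\dots\ge\alpha$. The parameters of Example 3 can be chosen so that the following hold for all $D\ge2$ simultaneously.*

*(i) Every $D$-ary observable satisfies $E(n)=O(\psi_{\alpha_D}(n))$, with a constant that depends on $D$ but not on the observable.*

*(ii) If $\alpha_D\le2$, then some $D$-ary observable satisfies $E(n)=\Theta(\psi_{\alpha_D}(n))$.*

The choice $\alpha_D=2-\beta_D$ gives the exponents announced in the introduction. Alternatively, fix $D$ and take $\alpha_d=3$ for $d\le D$ and $\alpha_d=\alpha$ for $d>D$. Then the excess entropies of all $D$-ary observables are uniformly bounded, while a $(D+1)$-ary observable attains the bound of [9].

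We close with a comment on scope. The best exponent of a given chain cannot decrease with the alphabet size, and under (2) it cannot exceed $2-\alpha$. Proposition 3 shows that there are no other restrictions on the sequence of best exponents. The machines are obtained by a probabilistic argument and are not explicit. Also, our examples approach the boundary $2^h\lambda^2=1$ only for $h$ near the logarithm of an integer. We do not know whether Theorem 1(ii) is sharp at every entropy rate.

## 3 Proofs

We start with two lemmas. For an event $F$, let $\|F\|_t$ denote the $L^2$ norm of the random variable $P(F\mid Y_t)$. Events of probability zero are omitted from all sums.

**Lemma 1.**

*(a) We have $P(F)\le\|F\|_t$. If $F_v$ are disjoint subsets of $F$, then $\sum_v\|F_v\|_t^2\le\|F\|_t^2$.*

*(b) If $F\subset G$ and $G\in\sigma(Y_t)$, then $P(F)\le P(G)^{1/2}\|F\|_t$.*

*(c) If $F\in\sigma(Y_i:i\le t)$, $G\in\sigma(Y_i:i\ge t+m)$, and $s\ge t+m$, then*
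$$\|F\cap G\|_s\le P(F)P(G)^{1/2}+\rho(m)\|F\|_t.$$

*(d) Let a finite partition $\mathcal F$ be split into subfamilies $\mathcal F_l$ of total probabilities $p_l$. Then*
$$I(\mathcal F;Y_t)\le2\sum_lp_l\log\frac{\sum_{F\in\mathcal F_l}\|F\|_t}{p_l}.$$

**Proof:** Claim (b) and the first part of (a) are the Cauchy–Schwarz inequality. The second part of (a) holds because conditional probabilities are nonnegative.

For (c), the Markov property gives
$$P(F\cap G\mid Y_s)=\mathbf E\big[P(F\mid Y_{t+m})\,1_G\mid Y_s\big].$$
It also gives $P(F\mid Y_{t+m})=P(F)+\xi$, where $\xi=\mathbf E[P(F\mid Y_t)-P(F)\mid Y_{t+m}]$ has norm at most $\rho(m)\|F\|_t$. The claim follows since conditional expectation is a contraction.

For (d), Jensen's inequality yields
$$I(\mathcal F;Y_t)=\sum_F\mathbf E\Big[P(F\mid Y_t)\log\frac{P(F\mid Y_t)}{P(F)}\Big]\le2\sum_FP(F)\log\frac{\|F\|_t}{P(F)}.$$
Apply it once more within each subfamily. $\square$

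**Lemma 2.** *Let $(M_j)_{j\in\mathbb X}$ be fixed unitary matrices of equal size. Let $S_j$ be the matrices of independent uniform permutations of $N$ points, restricted to vectors of sum zero. For fixed $m$, with probability tending to one as $N\to\infty$,*
$$\Big\|\Big(\sum_jw_jM_j\otimes S_j\Big)^m\Big\|\le(m+2)\lambda_w^m.$$

**Proof:** Let $g_j$ be the generators of the free group of rank $D$, acting by translation on its $\ell^2$ space. We combine three known results.

1. For every noncommutative polynomial $q$ with matrix coefficients and every $\varepsilon>0$, we have $\|q(S,S^*)\|\le\|q(g,g^*)\|+\varepsilon$ with probability tending to one. This is due to Bordenave and Collins [2]. In this form it follows from [6, Theorem 3.9] applied to $q^*q$.
2. The families $(M_j\otimes g_j)_j$ and $(\mathrm{Id}\otimes g_j)_j$ are unitarily equivalent. This is Fell's absorption principle [5, Theorem 2.5.5].
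3. Convolution with a function $\varphi$ supported on reduced words of length $m$ has norm at most $(m+1)\|\varphi\|_2$. This is Haagerup's inequality [11, Lemma 1.4].

The operator $(\sum_jw_jg_j)^m$ is such a convolution, with $\|\varphi\|_2=\lambda_w^m$. Take $\varepsilon=\lambda_w^m$. $\square$

We will also use the following consequence of the chain rule. For a discrete variable $W$ of finite entropy,
$$\big|E(n)-I(X_{-n+1}^0;X_1^n\mid W)\big|\le H(W).\tag{3}$$

**Proof of Theorem 1:** For a given $m$, write $U_k=X_1^{km}$, with $U_0$ the empty word. By the Markov property, $E(km)\le I(U_k;Y_{km})$. Since $E(n)$ is nondecreasing, it suffices to bound $I(U_k;Y_{km})$ uniformly in $k$.

*Claim (i).* Put $\Phi_k=\sum_x\|\{U_k=x\}\|_{km}$. Each word $x$ has $D^m$ extensions by $m$ symbols. The Cauchy–Schwarz inequality and Lemma 1(a), followed by Lemma 1(c) with $G$ the sure event, give
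$$\Phi_{k+1}\le D^{m/2}\sum_x\|\{U_k=x\}\|_{(k+1)m}\le D^{m/2}\big(1+\rho(m)\Phi_k\big).$$
As $\Phi_0=1$, induction yields $\Phi_k\le2D^{m/2}$. By Lemma 1(d), $I(U_k;Y_{km})\le2\log\Phi_k\le m\log D+2$.

*Claim (ii).* We first construct small sets of words that carry almost all the probability. Fix $\delta\in(0,1)$ so that $q=2^{h+\delta}D^\delta$ satisfies $q\lambda^2<1$. Since $\rho(m)\to0$, the processes are ergodic. By the Shannon–McMillan theorem, there are sets $\mathcal T_m\subset\mathbb X^m$ with $|\mathcal T_m|\le2^{m(h+\delta)}$ and $P(X_1^m\notin\mathcal T_m)\to0$. Put
$$\eta=P(X_1^m\notin\mathcal T_m)^{1/2}+\rho(m),\qquad a=(2q^m)^{1/2},$$
and fix $m$ so large that $\eta^{\delta/2}\le1/4$ and $a\rho(m)\le1/4$.

For $l\ge1$, cut a word of length $lm$ into $l$ blocks of length $m$, and call a block atypical if it lies outside $\mathcal T_m$. Let $\mathcal A_l$ consist of the words with fewer than $\delta l$ atypical blocks. Counting gives
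$$|\mathcal A_l|\le2^l\,2^{lm(h+\delta)}D^{\delta lm}=a^{2l}.\tag{4}$$
By repeated use of Lemma 1(a,c), any $r$ given pairwise nonadjacent blocks are all atypical with probability at most $\eta^r$. A word outside $\mathcal A_l$ has at least $\delta l/2$ pairwise nonadjacent atypical blocks. Hence
$$P(X_1^{lm}\notin\mathcal A_l)\le2^l\eta^{\delta l/2}\le2^{-l}.\tag{5}$$

Next, we look for the last time at which the observations said little about the hidden state. Put $M=(4a)^2$ and $\theta=\rho(m)+M^{-1/2}$, so that $a\theta\le1/2$. Let $R_i$ be the ratio $P(U_i=x\mid Y_{im})/P(U_i=x)$ evaluated at $x=U_i$. Fix $k$, and let $L$ be the least $l\ge0$ with $R_{k-l}\le M$. It exists because $R_0=1$.

Fix $l\le k$, put $j=k-l$, and let $x\in\mathbb X^{jm}$. For $j\le i\le k$ and $v\in\mathbb X^{(i-j)m}$, define
$$F_{x,v}=\{U_i=xv,\ R_j\le M,\ R_{j+1}>M,\dots,R_i>M\},\qquad\Sigma_i=\sum_{v\in\mathbb X^{(i-j)m}}\|F_{x,v}\|_{im}^2.$$
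The condition $R_j\le M$ implies $\Sigma_j\le M^2P(U_j=x)^2$. By Lemma 1(a),
$$\Sigma_{i+1}\le\sum_{v\in\mathbb X^{(i-j)m}}\|F_{x,v}\|^2_{(i+1)m}.$$
For $i=j$, Lemma 1(a,c) thus gives $\Sigma_{j+1}\le4\Sigma_j$. For $i>j$, we have
$$F_{x,v}\subset\{P(U_i=xv\mid Y_{im})>MP(U_i=xv)\}.$$
The larger event has probability at most $1/M$ by Markov's inequality. So Lemma 1(b,c) gives $\|F_{x,v}\|_{(i+1)m}\le\theta\|F_{x,v}\|_{im}$, and $\Sigma_{i+1}\le\theta^2\Sigma_i$.

With $K=2M/\theta$, we obtain $\Sigma_k^{1/2}\le K\theta^lP(U_j=x)$. By the Cauchy–Schwarz inequality, every set $\mathcal A\subset\mathbb X^{lm}$ therefore satisfies
$$\sum_x\sum_{v\in\mathcal A}\|F_{x,v}\|_{km}\le K\theta^l|\mathcal A|^{1/2}.\tag{6}$$

The events $F_{x,v}$ with $x\in\mathbb X^{jm}$ and $v\in\mathbb X^{lm}$ partition $\{L=l\}$. From (4), (5), (6), and Lemma 1(a),
$$p_l:=P(L=l)\le2^{-l}+K(a\theta)^l\le(K+1)2^{-l}\qquad(l\ge1).$$
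So $\mathbf EL$, and hence also $H(L)$, is bounded uniformly in $k$. Taken over all $l$, these events form a partition that determines $U_k$. Lemma 1(d) and (6) with $\mathcal A=\mathbb X^{lm}$ give
$$I(U_k;Y_{km})\le2\sum_lp_l\log\frac{KD^{lm/2}}{p_l}=2\log K+(m\log D)\,\mathbf EL+2H(L).$$
This proves (ii).

*Claim (iii).* If $h<\log D$, then (ii) applies. If $h=\log D$, then $H(X_1^n)=n\log D$ for all $n$, and $E=0$. $\square$

Two observations apply to both Examples 1 and 2. First, for fixed $Z_0$, the map $J_1^n\mapsto X_1^n$ is a bijection. Hence
$$H(X_1^n)=nh_w+I(Z_0;X_1^n).\tag{7}$$
Second, let $A\varphi=\sum_jw_j\,\varphi\circ s_j$ act on the functions of mean zero in $L^2(V)$. For a function $\phi$ of the hidden state with mean zero, we have $\mathbf E[\phi(Y_{m+1})\mid Y_0]=A^m\varphi(Z_0)$, where $\varphi(z)=\sum_jw_j\phi(z,j)$. Hence
$$\rho(m+1)\le\|A^m\|.\tag{8}$$

In the next two proofs, we put $\delta=(\log D-h_w)/2$ and fix $m$ with $(m+2)\lambda_w^m\le\lambda_0^m$. If $\|A^m\|\le\lambda_0^m$, then (8) and $\|A\|\le1$ imply $\rho(t)\le\lambda_0^{t-m-1}$ for all $t$.

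**Proof of Proposition 1:** Choose the permutations and all values of $b$ independently and uniformly. By Lemma 2, $\|A^m\|\le\lambda_0^m$ with probability tending to one.

The information bound follows from a random coding argument with list decoding. Let $n=\lceil\delta^{-1}\log N\rceil$. For a given machine, define
$$\Lambda(x)=\{z\in V:P(X_1^n=x\mid Z_0=z)\ge2^{-n(h_w+\delta)}\},\qquad\Lambda=\Lambda(X_1^n).$$
The likelihood of the true initial point is $\prod_{t\le n}w_{J_t}$. So Chebyshev's inequality gives $P(Z_0\notin\Lambda)=O(1/n)$, uniformly over machines.

We now bound the size of $\Lambda$, averaging also over the machine. Expose $J_1^n$, the points $Z_0,\dots,Z_{n-1}$, and the values of $b$ at these points. This determines $X_1^n$. Take an independent uniform point $z_0$ and expose successively
$$j_t=X_t-b(z_{t-1}),\qquad z_t=s_{j_t}(z_{t-1}).$$
The likelihood of $z_0$ equals $\prod_{t\le n}w_{j_t}$.

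Call $z_t$ *new* if it differs from $Z_0,\dots,Z_{n-1}$ and $z_0,\dots,z_{t-1}$. Suppose $z_0,\dots,z_{t-1}$ are new. Then $b(z_{t-1})$ has not been exposed, so $j_t$ is conditionally uniform and $w_{j_t}$ has conditional mean $1/D$. Moreover, $z_t$ is conditionally uniform on at least $N-2n$ points, of which at most $2n$ are not new.

Let $G$ be the event that $z_0,\dots,z_{n-1}$ are all new. For $N\ge4n$, we get
$$P(G^c)\le\frac{4n^2}{N},\qquad\mathbf E\Big[1_G\prod_{t\le n}w_{j_t}\Big]\le D^{-n}.$$
By Markov's inequality,
$$P(z_0\in\Lambda)\le\frac{4n^2}N+2^{n(h_w+\delta)}D^{-n}=\frac{4n^2}N+2^{-n\delta}\le\frac{5n^2}N.$$
Thus at least half of the machines satisfy $\mathbf E|\Lambda|\le10n^2$. For large $N$, one of them also satisfies $\|A^m\|\le\lambda_0^m$. For that machine,
$$H(Z_0\mid X_1^n)\le1+\log(1+\mathbf E|\Lambda|)+P(Z_0\notin\Lambda)\log N=O(\log\log N).$$
Finally, (7) gives
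$$E(n)=2H(X_1^n)-H(X_1^{2n})\ge\log N-2H(Z_0\mid X_1^n).\qquad\square$$

**Proof of Proposition 2:** Let $\xi(\varepsilon)$ be a random symbol that is drawn uniformly from $\mathbb X$ with probability $\varepsilon$ and equals $0$ otherwise. Choose positive numbers $\varepsilon_k\le2^{-k}$ decreasing so fast that
$$\sum_{i>k}2H(\xi(\varepsilon_i))\le\delta\varepsilon_k/2\quad\text{for all }k.$$
Put $n_k=\lceil2^{1/\varepsilon_k}\rceil$. Let $X^{(k)}$ be the observable (1) with $b$ replaced by $b_1+\dots+b_k$, so that $X^{(0)}=J$. Let $H_k(n)$ be the entropy of $n$ consecutive symbols of $X^{(k)}$.

We choose the factors inductively so that:

1. $\|A^m\|\le\lambda_0^m$ on mean-zero functions of the first $k$ coordinates;
2. $\mu(b_k\ne0)\le2\varepsilon_k$, and the entropy of $b_k$ under $\mu$ is at most $2H(\xi(\varepsilon_k))$;
3. $H_k(n_k)\ge n_k(h_w+\delta\varepsilon_k)$.

With the first $k-1$ factors fixed, let $V_k$ have $N$ points. Take independent uniform permutations of $V_k$, and let the values of $b_k$ be independent copies of $\xi(\varepsilon_k)$. We claim that each condition holds with probability tending to one as $N\to\infty$.

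For the first condition, split the space into two orthogonal invariant subspaces. One consists of the mean-zero functions of the first $k-1$ coordinates and is covered by induction. The other consists of the functions that have mean zero in the $k$-th coordinate and is covered by Lemma 2. The second condition follows from the law of large numbers.

For the third, run the same random machine twice, independently, for $n_k$ steps. Exposing the permutations along the two runs shows that, with probability $1-O(n_k^2/N)$, the map $b_k$ is evaluated at $2n_k$ distinct points. So the pair of outputs converges in distribution to two independent copies of
$$\tilde X_t=X_t^{(k-1)}+\xi_t,\qquad1\le t\le n_k,$$
where the $\xi_t$ are independent copies of $\xi(\varepsilon_k)$, independent of the first $k-1$ factors and their input. Consequently, the probability that the machine assigns to a fixed word has mean tending to the corresponding probability for $\tilde X$, and variance tending to zero. Thus $H_k(n_k)\to H(\tilde X_1^{n_k})$ in probability. By conditioning on the state and using concavity of entropy,
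$$H(\tilde X_t\mid\tilde X_1^{t-1})\ge H(J_t+\xi_t)\ge(1-\varepsilon_k)h_w+\varepsilon_k\log D=h_w+2\delta\varepsilon_k.$$
This proves the claim and completes the construction.

Functions of finitely many coordinates are dense in $L^2(V)$. Hence $\|A^m\|\le\lambda_0^m$ and $\lambda\le\lambda_0$. By the second condition,
$$|H(X_1^n)-H_k(n)|\le nH(X_1-X_1^{(k)})\le n\delta\varepsilon_k/2.$$
Each $X^{(k)}$ comes from a finite machine, so its entropy rate is $h_w$ by (7). Therefore $h=h_w$. The third condition now gives
$$H(X_1^{n_k})-n_kh\ge\frac{\delta\varepsilon_kn_k}2\ge\frac{\delta n_k}{2\log n_k}.\tag{9}$$
On the other hand, a telescoping sum of the kind used in [10] yields
$$H(X_1^n)-nh=\sum_{i\ge0}2^{-i-1}E(2^in).$$
If $E(n)=O(n^\beta)$ for some $\beta<1$, this sum would be $O(n^\beta)$, contradicting (9). $\square$

**Proof of Proposition 3:** We specify the machines, place them in $\mathbb Y$, and then prove the two bounds.

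*The machines.* For $d\ge2$, use $d$ symbols with weights $w=(3,1,2,\dots,2)/(2d)$. Then
$$\lambda_w^2=\frac{2d+1}{2d^2}<\frac1{d-1}.$$
Apply Proposition 1 with $\lambda_w<\lambda_0<(d-1)^{-1/2}$. In the hidden state, replace $J_i$ by a fresh uniform variable with $2d$ values, of which $J_i$ is a function. This changes neither the observable nor the bound (8), and it makes the stationary distribution uniform.

Hence there are constants $m_d$, $c_d$, and $N_d\ge2$ with the following property. For each $N\ge N_d$, there is a doubly stochastic matrix $Q$ on $2dN$ states whose uniform stationary chain satisfies
$$(d-1)^{m_d/2}\rho_Q(m_d)\le\tfrac12\tag{10}$$
and has a $d$-ary observable with
$$E(\lceil c_d\log N\rceil)\ge\tfrac12\log N.\tag{11}$$
Here $\rho_Q(m)$ is the Euclidean operator norm of $Q^m$ on vectors of sum zero. Put
$$\kappa_d=2\log\big(2(2m_d+1)d^{m_d/2}\big),\qquad\varepsilon_d=2^{-d}/\kappa_d.$$

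*The clusters.* For integers $\ell\ge1$ and $i\ge0$, define a *cell of scale $\ell$* by
$$G_{\ell,i}=\big\{\sigma_{nk}:2^\ell\le n<2^{\ell+1},\ 2^{-(i+1)/\ell}<\pi(\sigma_{nk})\le2^{-i/\ell}\big\}.$$
By (2), the cells of scale $\ell$ have total mass $\Theta(\ell^{-\alpha})$. Their states satisfy $\pi(y)\le C2^{-\ell}$ and $-\log\pi(y)=O(\ell)$. So there are $O(\ell^2)$ nonempty cells of scale $\ell$, each with at most $2^{O(\ell)}$ states. Call a cell *large* if it has at least $2^{\ell/2}$ states. The other cells of scale $\ell$ have total mass $O(\ell^22^{-\ell/2})$.

For each large cell $G=G_{\ell,i}$ and each $2\le d\le\ell$, put
$$N=\big\lfloor\varepsilon_d\,\ell^{\alpha-\alpha_d}|G|/(2d)\big\rfloor.$$
If $N\ge N_d$, select $2dN$ states of $G$ as a cluster $B$ of *type $d$*. The clusters can be chosen disjoint because $\alpha_d\ge\alpha$ and $\sum_d\varepsilon_d<1$. Let $Q_B$ be the matrix described above, and set $\tau_B=2^{-(i+1)/\ell}$. Then
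$$\tau_B<\pi(y)\le2^{1/\ell}\tau_B\le2\tau_B\qquad(y\in B).\tag{12}$$

The construction has the following properties.

1. The clusters of type $d$ have total mass at most $2\varepsilon_d$.
2. For fixed $d$ and $\ell\to\infty$, the clusters of type $d$ and scale $\ell$ have total mass $\Theta(\ell^{-\alpha_d})$, and each has $\log N=\Theta(\ell)$.
3. Let $\mathcal B$ be the cluster containing $Y_0$, with $\mathcal B=\emptyset$ if there is none. Then $H(\mathcal B)<\infty$, because scale $\ell$ has probability $O(\ell^{-\alpha})$ and contains $O(\ell^3)$ clusters.

*The upper bound.* Fix any $D$-ary observable. Outside the clusters, all rows of $T$ coincide. So the past and the future are independent given $\mathcal B=\emptyset$. By (3) and the Markov property,
$$E(n)\le H(\mathcal B)+\sum_B\pi(B)I_B(n),\qquad I_B(n):=I(X_{-n+1}^0;Y_0\mid Y_0\in B).\tag{13}$$
We always have $I_B(n)\le\min(\log|B|,n\log D)$. Since $\alpha_d\ge\alpha_D$ for $d\le D$, the clusters of types $d\le D$ contribute
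$$O\Big(\sum_{\ell\ge1}\ell^{-\alpha_D}\min(\ell,n)\Big)=O(\psi_{\alpha_D}(n)).$$
It remains to show that $I_B(n)\le\kappa_d$ for each cluster of type $d>D$. Those clusters then contribute at most $\sum_d2\varepsilon_d\kappa_d\le1$.

Fix such a cluster and write $m=m_d$. For a nonnegative summable row vector $\nu$ on $\mathbb Y$, let $\|\nu\|_B=(\sum_{y\in B}\nu(y)^2)^{1/2}$. Splitting at the last restart gives
$$T^m=\tilde Q^m+\sum_{t=0}^{m-1}T^{m-1-t}\,\Gamma\,\tilde Q^t.$$
Since $\Gamma$ has rank one, $\nu T^{m-1-t}\Gamma=a_t(\nu)\gamma$, where $a_t$ is a nonnegative linear functional with $a_t(\pi)=1$. Also, $\gamma\tilde Q^t\le\pi T^t=\pi$ coordinatewise. With $a=\sum_ta_t$, we thus have
$$\nu T^m\le(\nu|_B)Q_B^m+a(\nu)\pi\quad\text{on }B,\qquad a(\pi)=m.$$
By (12), $\|\pi\|_B\le2\pi(B)|B|^{-1/2}$. Decomposing $\nu|_B$ into a constant vector and a vector of sum zero, we obtain
$$\|\nu T^m\|_B\le\rho_{Q_B}(m)\|\nu\|_B+\frac{\nu(B)+2a(\nu)\pi(B)}{|B|^{1/2}}.\tag{14}$$

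Now we proceed as for Theorem 1(i). For $x\in\mathbb X^{km}$, let $\nu_x(y)=P(X_1^{km}=x,\ Y_{km}=y)$, and put
$$\Phi_k=\frac{|B|^{1/2}}{\pi(B)}\sum_{x\in\mathbb X^{km}}\|\nu_x\|_B.$$
The nonnegative vectors $\nu_{xv}$, $v\in\mathbb X^m$, sum to $\nu_xT^m$. Hence $\sum_v\|\nu_{xv}\|_B\le D^{m/2}\|\nu_xT^m\|_B$. Using (14), $\sum_x\nu_x=\pi$, and (10) with $D\le d-1$, we get
$$\Phi_{k+1}\le\tfrac12\Phi_k+(2m+1)d^{m/2}.$$
As $\Phi_0\le2$, it follows that $\Phi_k\le2(2m+1)d^{m/2}$ for all $k$.

The entropy of a probability vector $(p_y)$ is at least $-\log\sum_yp_y^2$. Together with Jensen's inequality, this gives
$$I_B(km)\le\log|B|+2\sum_x\frac{\nu_x(B)}{\pi(B)}\log\frac{\|\nu_x\|_B}{\nu_x(B)}\le2\log\Phi_k\le\kappa_d.$$
Since $I_B(n)$ is nondecreasing in $n$, claim (i) follows from (13).

*The lower bound.* Let $\alpha_D\le2$. On each cluster of type $D$, let $f$ be the observable from (11). Put $f=0$ elsewhere.

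Consider a cluster $B$ of type $D$ and scale $\ell$, with $2DN_B$ states. Put $n_B=\lceil c_D\log N_B\rceil=O(\ell)$. Let $\mu_B$ be the law of $2n_B$ consecutive states of the uniform stationary chain $Q_B$, extended by zero to paths that leave $B$. By (12), for $y,y'\in B$,
$$\pi(y)\ge2^{-1/\ell}\frac{\pi(B)}{|B|},\qquad T(y,y')\ge2^{-1/\ell}Q_B(y,y').$$
So the law $P_B$ of the path $\omega=Y_{-n_B+1}^{n_B}$ satisfies $P_B\ge q_B\mu_B$, where
$$q_B=2^{-2n_B/\ell}\pi(B)\ge c\,\pi(B)$$
and $c>0$ is the same for all clusters of type $D$.

Define a variable $W$ using additional randomness. If $Y_0$ lies in a cluster $B$ of type $D$, set $W=B$ with conditional probability $q_B\mu_B(\omega)/P_B(\omega)$ given the whole hidden process. In all other cases set $W=\emptyset$. Then $P(W=B)=q_B$, and given $W=B$ the path $\omega$ has law exactly $\mu_B$. Moreover, $H(W)\le H(\mathcal B)+1$.

By (3), (11), and the monotonicity of mutual information in the block length,
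$$E(n)\ge\frac12\sum_{\substack{B\text{ of type }D\\ n_B\le n}}q_B\log N_B-H(W)\ge c'\sum_{1\le\ell\le c''n}\ell^{1-\alpha_D}-O(1)$$
for some $c',c''>0$. The right-hand side is $\Theta(\psi_{\alpha_D}(n))$. Together with (i), this proves (ii). $\square$
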